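# On Least Squares Approximations of Shapley Values When the Symmetric Players Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Shapley values become more accurate when they are averaged over symmetric players, but a black-box game does not disclose which players are symmetric. We determine what this missing information costs. Consider games with $n$ players, values in $[-1,1]$, and at most $k$ unknown classes of symmetric players, and require a root mean squared Euclidean error of $\epsilon$. We obtain three results: (i) every linear estimator, including least squares sampling and KernelSHAP, needs order $n/\epsilon^2$ evaluations even for $k=4$; (ii) an adaptive and exactly unbiased estimator needs only $k/\epsilon^2+n\min\{k,1/\epsilon\}$ evaluations, up to logarithmic factors; and (iii) this number is optimal, up to logarithmic factors, among all estimators. The lower bounds hold for every $\epsilon\le1/6$ that is not exponentially small, in $n$ for (i) and in $k$ for (iii).

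**Keywords:** cooperative game theory; Shapley value; least squares sampling; symmetric players; query complexity

## 1. Introduction

Charnes et al. [1] showed that the Shapley value [2] solves a weighted least squares problem. Their formula underlies KernelSHAP (KS) [3], Unbiased KernelSHAP (UKS) [4], and the sampling methods of Benati et al. [5]. Its appeal is that one evaluation of the characteristic function updates the estimates of all players.

Pollmann and Staudacher [6] recently analyzed the methods of [5] under the names LSS, S-LSS, and SRS-LSS. They leave out one ingredient, a projection that makes the estimate efficient and symmetric, because it requires knowing the symmetric players in advance. The loss can be large. If the players fall into $k$ symmetry classes, or *types*, then the projection removes all but $k-1$ of the $n-1$ directions of sampling noise. Few types occur, for instance, in weighted voting games with repeated weights and in airport games with repeated costs.

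Earlier work does not tell us whether this gain can be recovered. For bounded games, the best general guarantee is $O(n/\epsilon^2)$ evaluations for Euclidean error $\epsilon$ [7–9]. Surrogate methods [10,11] improve on it when the game can be fitted well, but a game with $k$ types can have about $(n/k+1)^k$ unrelated values. Exact methods for few types [12,13] assume that the types are given, and their cost is exponential in $k$. The closest black-box result is due to Blais et al. [14], who test whether a Boolean function is symmetric in all but a few variables.

Our research question is therefore: *how many evaluations does it cost not to know the types?* To our knowledge, it has not been studied. Up to logarithmic factors, the optimal total budget turns out to be

$$\frac{k}{\epsilon^2}+n\min\Bigl\{k,\frac1\epsilon\Bigr\}.$$

The first term is needed even when the types are known, and the second is the cost of not knowing them. Specifically, this article:

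- Corrects the projection so that it is unbiased for an arbitrary partition of the players.
- Learns a suitable partition, which yields squared error $O(k/T)$ from $T\ge9nk$ evaluations, and $k/T+n^2/T^2$, up to logarithmic factors, from smaller budgets.
- Proves matching lower bounds for all adaptive estimators, biased or not.
- Shows that none of the five estimators in [6] benefits from few types in the worst case.

Section 2 collects preliminaries, and Section 3 introduces the corrected projection. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2. Preliminaries on Symmetric Players and Least Squares Sampling

### 2.1. Types and Budgets

Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $\boldsymbol\phi=\boldsymbol\phi(v)$ is its Shapley value. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

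Players $i,j$ are *symmetric* if $v(S+i)=v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. This is an equivalence relation, whose classes are the types. Let $\mathcal G(n,k)$ be the set of games with $|v|\le1$ and at most $k$ types.

An *estimator with budget $T$* is a randomized algorithm that evaluates at most $T$ adaptively chosen coalitions. Let $Q(n,k,\epsilon)$ be the least budget with which some estimator achieves

$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\epsilon^2\qquad(\forall v\in\mathcal G(n,k)).$$

The norm is Euclidean, so squared errors are summed over the players. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2. Least Squares Sampling

By Equations (23) and (68) of [6],

$$\boldsymbol\phi=\frac{v(N)}n\mathbf 1+\sum_{0<|S|<n}\boldsymbol w(S)v(S),\qquad
w_i(S)=\binom ns^{-1}\begin{cases}1/s&i\in S,\\-1/(n-s)&i\notin S,\end{cases}\tag{1}$$

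where $s=|S|$. Thus $\boldsymbol w(S)\perp\mathbf 1$ and $\|\boldsymbol w(S)\|=\binom ns^{-1}\sqrt{n/(s(n-s))}$. Comparison with an integral gives $\Gamma:=\sum_S\|\boldsymbol w(S)\|\le\pi\sqrt n$.

As in [7–9], we sample from $p(S)=\|\boldsymbol w(S)\|/\Gamma$, and we put $\mathbf x(S)=\boldsymbol w(S)/p(S)$. The second moment matrix of $\mathbf x(S)$ is permutation invariant, annihilates $\mathbf 1$, and has trace $\Gamma^2$. Hence

$$\|\mathbf x(S)\|^2\le10n,\qquad \mathbb E[\mathbf x(S)\mathbf x(S)^\top]\preceq20I.\tag{2}$$

### 2.3. Standard Inequalities

Besides the Chernoff, Bernstein, Efron–Stein, and Pinsker inequalities, we use three facts. The *volume* of a vertex set is its sum of degrees. The *gap* of a graph without isolated vertices is one minus the second largest eigenvalue of its normalized adjacency matrix.

- **Cheeger's inequality [15].** A graph with gap $\lambda$ has a nonempty vertex set $B$, of at most half the total volume, with at most $\sqrt{2\lambda}\operatorname{vol}(B)$ outgoing edges.
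- **Matrix Chernoff inequality [16].** Let $M$ be a sum of independent positive semidefinite $j\times j$ matrices of norm at most $\beta$, with $\|\mathbb EM\|\le\nu$. Then $\mathbb P(\|M\|\ge(1+t)\nu)\le j\exp(-t^2\nu/(3\beta))$ for $0<t\le1$.
- **Khintchine's inequality [17].** If $\boldsymbol\xi$ is uniform on $\{\pm1\}^n$, then $\mathbb E|\langle\mathbf a,\boldsymbol\xi\rangle|\ge\|\mathbf a\|/\sqrt2$.

## 3. Projecting onto an Arbitrary Partition

Let $\mathcal P$ be any partition of $N$, and let $\Pi$ be the orthogonal projection that averages a vector within each class. Draw $S\sim p$ and, independently, a uniformly random permutation $\sigma$ that maps each class to itself. The *defect* of $\mathcal P$ is

$$\delta(\mathcal P)=\mathbb E\bigl(v(S)-v(\sigma S)\bigr)^2=2\,\mathbb E\operatorname{Var}\bigl[v(S)\bigm|(|S\cap C|)_{C\in\mathcal P}\bigr].\tag{3}$$

This is a version of the symmetric influence of [14]. From $\tau$ independent pairs $(S_t,\sigma_t)$, we form

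$$\hat{\boldsymbol\phi}=\frac{v(N)}n\mathbf 1+\frac1\tau\sum_{t=1}^\tau\Bigl[\Pi\mathbf x(S_t)\,v(S_t)+(I-\Pi)\mathbf x(S_t)\bigl(v(S_t)-v(\sigma_tS_t)\bigr)\Bigr].\tag{4}$$

The first summand is the projected estimator. The second is a residual correction in the spirit of [10].

**Proposition 1.** *The estimator (4) uses $2\tau+1$ evaluations. It is unbiased and efficient for every game and every partition. If $|v|\le1$, then*

$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\frac{20|\mathcal P|+10n\,\delta(\mathcal P)}{\tau}.$$

**Proof.** We have $\mathbb E[\mathbf x(S)\mid\sigma S]=\Pi\mathbf x(\sigma S)$, so $(I-\Pi)\mathbf x(S)v(\sigma S)$ has mean zero. Unbiasedness now follows from (1). The two summands in (4) are orthogonal to $\mathbf 1$, which gives efficiency. They are also orthogonal to each other, and by (2) their second moments are at most $20|\mathcal P|$ and $10n\delta(\mathcal P)$. □

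The partition into types has defect zero, so $O(k/\epsilon^2)$ evaluations suffice when it is known. In general, we only need a partition with few classes and a small defect.

For a family $\mathcal C$ of disjoint sets of players, let $\delta(\mathcal C)$ be the defect of its completion by singletons.

**Lemma 1.** *If the families $\mathcal C_1,\mathcal C_2,\dots$ cover disjoint sets $U_1,U_2,\dots$, then $\delta(\bigcup_j\mathcal C_j)\le\sum_j\delta(\mathcal C_j)$.*

**Proof.** Given all class counts, the sets $S\cap U_j$ are independent. Apply the Efron–Stein inequality to the conditional variance in (3). □

## 4. Learning a Partition from Evaluations

Throughout this section, $v\in\mathcal G(n,k)$. None of the algorithms is told $k$.

### 4.1. Learning with Representatives

We call $i,j$ *separated* once we have stored a set $W\subseteq N\setminus\{i,j\}$ together with values $v(W+i)\ne v(W+j)$.

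**Lemma 2.** *If $i,j$ are separated, then one evaluation separates any given third player $c$ from $i$ or from $j$.*

**Proof.** If $c\notin W$, then $v(W+c)$ differs from $v(W+i)$ or from $v(W+j)$. If $c\in W$, put $B=W+i+j$. Then $v(B-c)$ differs from $v(B-i)$ or from $v(B-j)$. □

Algorithm 1 assigns a representative to every player and keeps the player separated from all other representatives. Players with the same representative form a class.

**Algorithm 1** (Representatives)

1. Let player 1 represent everybody.
2. Perform $n$ tests. In each, draw $(S,\sigma)$ for the current partition. If $v(S)\ne v(\sigma S)$, do the following.
   - Write $\sigma$ as a product of at most $2n$ transpositions of a player with its representative. Apply them to $S$ in turn until the value changes. This separates some player $i$ from its representative.
   - Make $i$ a new representative. For each non-representative $c$, apply Lemma 2 to $i$ and the representative of $c$. Reassign $c$ to $i$ unless it becomes separated from $i$.
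3. Return the partition used in a uniformly random one of the $n$ tests.

**Proposition 2.** *Algorithm 1 uses at most $3nk$ evaluations. Its output satisfies $|\mathcal P|\le k$ and $\mathbb E\delta(\mathcal P)\le4k/n$.*

**Proof.** The representatives are pairwise separated, so they have different types. Hence at most $k-1$ tests find a discrepancy, and the cost is at most $2n+3n(k-1)$. A test of a partition with defect $\delta$ finds a discrepancy with probability at least $\delta/4$. The expected defects of the $n$ tested partitions therefore sum to at most $4k$. □

### 4.2. Clusters of Candidate Pairs

For smaller budgets, we maintain a graph $G$ on a subset of $N$. Its edges are the pairs that may still be symmetric. Fix a power of two $L\ge2$ and set

$$\ell=\lceil5\ln(nL)\rceil,\qquad\gamma=\frac1{512\log_2^2n},\qquad d_0=8\Bigl(\frac{192\ell}{\gamma^2}\Bigr)^2=O(\ell^{10}).$$

Let $m$ be the number of edges of $G$ and $\bar d$ its average degree. In Sections 4.2 and 4.3, we assume $\bar d\ge d_0$. The next lemma is the standard expander decomposition (compare [18]) with an added degree condition.

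**Lemma 3.** *There is a family $\mathcal C$ of disjoint vertex sets, called clusters, that together induce at least $m/2$ edges, such that each $G[C]$ has minimum degree at least $\bar d/8$ and gap at least $\gamma$.*

**Proof.** Start with one cluster. Whenever a vertex has fewer than $\bar d/8$ neighbors in its cluster, discard it. These steps lose at most $m/4$ edges in total.

If there is no such vertex and some cluster has gap below $\gamma$, split off the set $B$ given by Cheeger's inequality. Pay for the lost edges by charging $\sqrt{2\gamma}\deg_G(i)$ to each $i\in B$. Each charge at least halves the volume of the cluster of $i$, so $i$ is charged at most $2\log_2n$ times. The splits thus lose at most $\sqrt{2\gamma}\cdot2m\cdot2\log_2n=m/4$ edges. □

We will only compare players outside a random coalition, so the clusters must remain expanders after sampling.

**Lemma 4.** *Let $U$ be the union of the clusters, and let $O$ be a uniformly random subset of $U$ of a fixed size at least $|U|/2$. With probability at least $1-1/L$, every cluster $C$ and all real numbers $(g_i)_{i\in O\cap C}$, with mean $\bar g$, satisfy*

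$$\sum_{\{i,j\}\in G[O\cap C]}(g_i-g_j)^2\ge\frac{\gamma\bar d}{32}\sum_{i\in O\cap C}(g_i-\bar g)^2.\tag{5}$$

**Proof.** First include each vertex independently with probability $\theta\ge1/2$. Fix $C$, and let $d_i\ge d:=\bar d/8$ be its degrees. Let $M$ be its normalized adjacency matrix. Obtain $B$ from $M$ by replacing the top eigenvalue and all negative eigenvalues by zero. Then

$$0\preceq B\preceq(1-\gamma)I,\qquad B_{ii}\le\sqrt{(M^2)_{ii}}\le d^{-1/2}.$$

The principal submatrix of $B$ on $O\cap C$ has the same norm as $\sum_{i\in O\cap C}\mathbf b_i\mathbf b_i^\top$, where the $\mathbf b_i$ are the columns of $B^{1/2}$. Apply the matrix Chernoff inequality with $\nu=\theta(1-\gamma)$ and $t=\gamma/4$, and apply the scalar Chernoff inequality to the degrees. Except with probability $2|C|\exp(-\gamma^2\sqrt d/192)\le2|C|e^{-\ell}$, this submatrix has norm at most $\theta(1-3\gamma/4)$, and every $i$ has at least $\theta(1-\gamma/4)d_i$ neighbors in $O\cap C$.

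Shift the $g_i$ so that $\sum_{i\in O\cap C}d_ig_i=0$. Put $y_i=\sqrt{d_i}\,g_i$ on $O\cap C$ and $y_i=0$ elsewhere. Then $\mathbf y$ is orthogonal to the top eigenvector of $M$, so the left side of (5) is at least

$$\theta(1-\gamma/4)\|\mathbf y\|^2-\mathbf y^\top B\mathbf y\ge\frac{\theta\gamma}2\|\mathbf y\|^2\ge\frac{\gamma d}4\sum_i(g_i-\bar g)^2.$$

Finally, choose $\theta$ so that $\theta|U|$ is the prescribed size. This size is the mode of the binomial distribution and has probability at least $1/(n+1)$. After conditioning on it, the total failure probability is at most $2n(n+1)e^{-\ell}\le1/L$. □

### 4.3. Probing Many Players at Once

A probe removes some members of a random coalition and repeatedly refills their places from the same clusters. Each evaluation then tests many players. Choosing the number of places on a random scale adapts a random restriction argument from Boolean analysis; see, e.g., [19]. Let $H_n$ denote the $n$-th harmonic number.

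**Algorithm 2** (Probe)

1. Draw $S\sim p$. If $|S\cap U|>|U|/2$, replace $S$ by $N\setminus S$ and $v(\cdot)$ by $v(N\setminus\cdot)$ for this probe.
2. Draw $b\in\{1,\dots,n\}$ with probability $1/(bH_n)$. If $b>|S\cap U|$, stop. Otherwise, obtain $W$ from $S$ by removing $b$ uniformly random members of $S\cap U$. For each cluster that loses $b_C\ge1$ members, put $O_C=C\setminus W$ and $\rho_C=b_C/|O_C|$. Ignore the other clusters.
3. Draw $q\in\{2,4,\dots,L\}$ with probability $1/q$, and stop with the remaining probability.
4. Independently $q$ times, let $X$ be the union of independent uniform $b_C$-subsets of the sets $O_C$, and evaluate $v(W\cup X)$. Let $\hat a_i$ be the sample mean of $\mathbb 1_{i\in X}\,v(W\cup X)$.
5. In each $O_C$ with $q\rho_C\ge\ell$, delete the edges $\{i,j\}$ with $|\hat a_i-\hat a_j|>6\sqrt{\rho_C\ell/q}$.

The replacement in Step 1 changes neither the symmetric pairs nor the value of the drawn coalition. Given the outcome of Step 2, define

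$$g_i=\mathbb E[v(W\cup X)\mid i\in X],\qquad \bar g=\mathbb E\,v(W\cup X),\qquad V=\sum_C\rho_C\sum_{i\in O_C}(g_i-\bar g)^2.$$

The mean of the $g_i$ over each $O_C$ is $\bar g$, and $V\le\sum_Cb_C\le n$. Put $V=0$ if the probe stops in Step 2.

**Lemma 5.** *We have $\mathbb EV=\delta(\mathcal C)/(2H_n)$.*

**Proof.** Condition on whether the replacement in Step 1 was made, on $S\setminus U$, and on all counts $|S\cap C|$. Reveal the members of $S\cap U$ in uniformly random order, and consider the martingale of conditional expectations of $v(S)$.

When $b$ members remain hidden, the known part of $S$ is distributed as $W$ and the hidden part as $X$. The next member is $i\in O_C$ with probability $\rho_C/b$, in which case the martingale moves from $\bar g$ to $g_i$. This increment has conditional variance $V/b$. Summing the increments and using (3) gives $\sum_b\mathbb E[V\mid b]/b=\delta(\mathcal C)/2$. □

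**Lemma 6.** *A probe deletes an edge between symmetric players with probability at most $2ne^{-\ell}$. If $\beta$ is the expected fraction of the edges of $G$ that it deletes, then*

$$\delta(\mathcal C)=O\bigl(n\ell^4(\beta+1/L)\bigr).\tag{6}$$

**Proof.** The variable $\mathbb 1_{i\in X}v(W\cup X)$ has mean $\rho_Cg_i$ and variance at most $\rho_C$. If $q\rho_C\ge\ell$, Bernstein's inequality gives

$$|\hat a_i-\rho_Cg_i|\le3\sqrt{\rho_C\ell/q}\tag{7}$$

except with probability $2e^{-\ell}$. Symmetric players in $O_C$ have equal $g_i$, which proves the first claim.

Consider an edge $\{i,j\}$ in $O_C$ and put $y=\rho_C(g_i-g_j)^2\le4\rho_C$. If $qy>144\ell$, then $q\rho_C\ge\ell$, and the edge is deleted whenever (7) holds at both ends. This has probability at least $1/2$. If $y\ge288\ell/L$, some admissible $q$ satisfies $144\ell<qy\le288\ell$, and it is drawn with probability $1/q$. In every case, therefore, the edge is deleted with probability at least $y/(576\ell)-1/L$.

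Given its size, $U\setminus W$ is a uniform subset of $U$, and it contains at least half of $U$. Sum over the edges and apply Lemma 4, whose exceptional event contributes at most $n/L$ to $\mathbb EV$. Since $\bar d\ge2m/n$, we obtain

$$\beta\ge\frac{\gamma}{9216\,n\ell}\Bigl(\mathbb EV-\frac nL\Bigr)-\frac1L.$$

Lemma 5 now yields (6). □

### 4.4. Learning with Probes

By (6), the graph loses edges quickly as long as its clusters have a large defect. The clusters found at a random time should thus have a small defect.

**Algorithm 3** (Partition by probes)

1. Let $G$ be the complete graph on $N$.
2. Repeat the following phase. Draw $t$ uniformly from $\{0,\dots,L-1\}$ and run $t$ probes, recomputing the clusters whenever $G$ changes. Then add the current clusters to $\mathcal P$ and remove their players from $G$.
3. As soon as $G$ is empty or $\bar d<d_0$, add its remaining players as singletons and return $\mathcal P$.
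4. If the number of evaluations is about to exceed $3L\ell^2$, return the partition of $N$ into singletons instead.

**Proposition 3.** *Algorithm 3 uses at most $3L\ell^2$ evaluations. Its output satisfies $\mathbb E|\mathcal P|=O(k\ell^{10})$ and $\mathbb E\delta(\mathcal P)=O(n\ell^6/L)$.*

**Proof.** Ignore Step 4 at first. Each completed phase removes at least half of the edges, so there are at most $\ell$ phases and $\ell L$ probes.

*Number of classes.* Except with probability $2n\ell Le^{-\ell}\le1/n$, no probe deletes an edge between symmetric players. The vertex set $A$ of $G$ is then always a union of at most $k$ cliques, so $|A|\le k(\bar d+1)$. Each cluster has more than $\bar d/8$ members. A phase therefore adds at most $16k$ classes, and Step 3 adds at most $k(d_0+1)$. The exceptional event contributes at most one to $\mathbb E|\mathcal P|$.

*Defect.* Fix a phase and imagine that it is continued for $L$ probes. Let $m_t$ be the number of edges and $\delta_t$ the defect of the clusters after $t$ probes, with $\delta_t=0$ once Step 3 applies. Summing over the probes performed,

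$$\sum_t\frac{m_t-m_{t+1}}{m_t}\le H_{n^2}=O(\ell).$$

By (6), $L^{-1}\sum_{t<L}\mathbb E\delta_t=O(n\ell^5/L)$. The left side is the expected defect of the family added in this phase. Lemma 1 lets us sum over the phases.

*Step 4.* Draw the numbers $q$ of all $\ell L$ possible probes in advance. They are independent, lie in $[0,L]$, and have total mean at most $L\ell^2$. By Chernoff's inequality, their sum exceeds $3L\ell^2$ with probability at most $e^{-\ell^2}\le1/n$. Singletons have defect zero, so Step 4 preserves both bounds. □

### 4.5. Concluding Error Bound

**Theorem 1.** *For every $T\ge9$, there is an estimator with budget $T$ that is unbiased and efficient for every game and has the following properties for all $k$ and all $v\in\mathcal G(n,k)$.*

*(a) With $\Lambda=\ln(nT)$,*

$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2=O\Bigl(\frac{k\Lambda^{10}}T+\frac{n^2\Lambda^8}{T^2}\Bigr).$$

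*(b) If $T\ge9nk$, then $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2=O(k/T)$.*

**Proof.** Run Algorithm 1 for at most $T/3$ evaluations. If it does not finish, run Algorithm 3 with the largest $L$ satisfying $3L\ell^2\le T/3$, so that $L=\Omega(T/\Lambda^2)$. Apply (4) to the resulting partition with $\tau=\lfloor(T-3)/6\rfloor$ new samples.

Proposition 1 applies conditionally on the partition. By Proposition 2, the runs in which Algorithm 1 finishes contribute at most $60k/\tau$ to the error, and it always finishes if $T\ge9nk$. Proposition 3 bounds the contribution of the other runs. If no admissible $L$ exists, then $T=O(\log^2n)$, and the partition into singletons already satisfies (a). □

## 5. Lower Bounds

We use random games. An estimator's own randomness can be fixed without increasing its average error, so we may assume that it is deterministic.

### 5.1. A Reduction to Recovering Signs

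Call $S$ *central* if $n/4\le|S|\le3n/4$. There are at least $n/3$ central sizes, and each satisfies $\binom ns\ge2^{n/2}$ and $4/n\le n/(s(n-s))\le16/(3n)$. Thus

$$\sum_{S\text{ central}}\|\boldsymbol w(S)\|\ge\frac23\sqrt n,\qquad\sum_{S\text{ central}}\|\boldsymbol w(S)\|^2\le\frac{16}3\,2^{-n/2}.\tag{8}$$

Let $\boldsymbol\xi$ be uniform on $\{\pm1\}^n$. For central $S$, put $f_\xi(S)=\operatorname{sign}\langle\boldsymbol w(S),\boldsymbol\xi\rangle$, with $\operatorname{sign}0=1$. Put $f_\xi(S)=0$ otherwise. The value $f_\xi(S)$ depends only on $|S|$, on $\xi(S)=\sum_{i\in S}\xi_i$, and on $\xi(N)$. In particular, $f_\xi$ has at most two types.

**Lemma 7.** *Let $\mu>0$, and let $v$ be a random game with $\mathbb E[v\mid\boldsymbol\xi]=\mu f_\xi$ and*

$$\mathbb E\|\boldsymbol\phi(v)-\mu\boldsymbol\phi(f_\xi)\|^2\le\mu^2.\tag{9}$$

*If $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi(v)\|^2\le\mu^2/16$, then the mutual information, in nats, satisfies $I(\boldsymbol\xi;\hat{\boldsymbol\phi})\ge n/1800$.*

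**Proof.** By (1), (8), and Khintchine's inequality, $\mathbb E\langle\boldsymbol\phi(v),\boldsymbol\xi\rangle\ge\mu\sqrt{2n}/3$. Hence $\mathbb E\langle\hat{\boldsymbol\phi},\boldsymbol\xi\rangle\ge\mu\sqrt n/5$. By (2), $\|\boldsymbol\phi(f_\xi)\|\le\sqrt{20}$, so $\mathbb E\|\hat{\boldsymbol\phi}\|^2\le36\mu^2$. The Cauchy–Schwarz inequality gives $\mathbb E\|\mathbb E[\boldsymbol\xi\mid\hat{\boldsymbol\phi}]\|^2\ge n/900$. By independence of the signs and Pinsker's inequality, $I(\boldsymbol\xi;\hat{\boldsymbol\phi})\ge\sum_iI(\xi_i;\hat{\boldsymbol\phi})$ is at least half of this quantity. □

### 5.2. Known Types and Linear Estimators

**Proposition 4.** *If $k\le n$ and $2^{-k/4}\le\epsilon\le1/4$, then $Q(n,k,\epsilon)=\Omega(k/\epsilon^2)$. This holds even if the estimator is given $k$ classes of symmetric players that cover $N$.*

**Proof.** Apply Section 5.1 to the first $k-1$ players and make all others null. Let $\mu=4\epsilon$. Given $\boldsymbol\xi$, assign independent values $\pm1$ with means $\mu f_\xi(S)$ to the central coalitions, and zero to the others. Then (8) implies (9). Each new answer has Kullback–Leibler divergence at most $\mu^2$ from the answer under $\mu=0$. The chain rule gives $I(\boldsymbol\xi;\hat{\boldsymbol\phi})\le T\mu^2$, and Lemma 7 applies. □

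An estimator is *linear* if it has the form $\sum_{t\le T}\mathbf a_tv(S_t)$, where the vectors and coalitions are drawn independently of $v$. This covers LSS, S-LSS, SRS-LSS, KS, and UKS.

**Corollary 1.** *If $2^{-n/4}\le\epsilon\le1/6$, every linear estimator with squared error at most $\epsilon^2$ on $\mathcal G(n,4)$ has budget $\Omega(n/\epsilon^2)$.*

**Proof.** Let $\mu=6\epsilon$, and let $B$ be a uniform subset of $N$. Put $v'(S)=\mu f_\xi(S)+\sqrt{1-\mu^2}\,(-1)^{|S\cap B|}$ for central $S$, and $v'(S)=0$ otherwise. Since $v'/\sqrt2\in\mathcal G(n,4)$, the squared error on $v'$ is at most $2\epsilon^2\le\mu^2/16$.

Given $\boldsymbol\xi$, the game $v'$ has the same first and second moments as the game of the previous proof, constructed on all $n$ players. A linear estimator has the same average squared error on both, so that proof applies. □

### 5.3. Games That Hide Their Types

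Let $n$ be sufficiently large. Put $h=\lceil18\log_2n\rceil$ and $r=2h^2$, and let $K\le n$ be a positive multiple of $2h$.

Give each player an independent uniform *color* $u_i\in\{1,\dots,K\}$. For $\mathbf y\in\mathbb R^N$, put $\mathbf c(\mathbf y)=\sum_iy_i\mathbf e_{u_i}\in\mathbb R^K$, where the $\mathbf e_t$ are the unit vectors. We identify coalitions with their indicator vectors, so $\mathbf c(S)$ counts the colors in $S$. Let $\mathcal H$ contain each possible count vector independently with probability $1/K$. Call $S$ a *hit* if $\mathbf c(S)\in\mathcal H$, and define

$$v(S)=\mathbb 1_{\mathbf c(S)\in\mathcal H}\,f_\xi(S).\tag{10}$$

The signs, the colors, and $\mathcal H$ are independent. Players with the same sign and color are symmetric, so $v\in\mathcal G(n,2K)$.

Only hits reveal anything about $\boldsymbol\xi$. An estimator that has found a few pairs of equal color can produce many hits, so counting hits is not enough. We bound their linear rank instead.

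Call a subspace of $\mathbb R^N$ *$r$-spread* if each of its subspaces of dimension $j\ge1$ has more than $rj$ coordinates in its support.

**Lemma 8.** *On a fixed $r$-spread subspace of dimension $a\ge1$, the map $\mathbf c$ agrees with a prescribed linear map with probability at most $n^{-8a}$.*

**Proof.** Write a basis as the rows of a matrix. A subspace of $\mathbb R^a$ of dimension at most $a/2$ misses more than $ra/2$ columns, because its annihilator has dimension at least $a/2$. At most $(n+1)^{a/2}$ such subspaces are spanned by columns.

Divide the colors into $h$ equal groups. Except with probability $h(n+1)^{a/2}(1-1/h)^{ra/2}$, the columns of the players in each group have rank greater than $a/2$.

Now condition on every player's group, and divide each group of colors into two halves. The prescribed map fixes the sum of the columns in each first half. A uniformly random subset of a family of rank $j$ has a given sum with probability at most $2^{-j}$. The groups are conditionally independent, so the total probability is at most

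$$h(n+1)^{a/2}e^{-ha}+2^{-ha/2}\le n^{-8a}.\qquad\square$$

A *star* is a set $\{\mathbf b+\alpha\mathbf e_t:1\le t\le K\}$ with $\mathbf b\in\mathbb R^K$ and $\alpha\ne0$. A run of an estimator is *sparse* if no star contains more than $h$ distinct count vectors of evaluated hits.

**Lemma 9.** *If $T\le n^2$, the run is sparse with probability at least $1-1/n$.*

**Proof.** Condition on the signs and colors. Two distinct points lie in at most two stars. Fix two times and a star through the corresponding count vectors. Given the run up to the later time, the unexplored points of this star belong to $\mathcal H$ independently, each with probability at most $1/K$. At least $h-1$ of them do so with probability at most $1/(h-1)!$. A union bound gives $T^2/(h-1)!\le1/n$. □

The next proof exposes colors so as to keep a subspace spread. Similar closure operations are used in proof complexity [20].

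**Lemma 10.** *If $T\le n^2$, the rank $D$ of the evaluated hits satisfies $\mathbb ED=O(h^2+h^3T/K)$.*

**Proof.** Fix $\boldsymbol\xi$. The run is then determined by which evaluations are hits.

*Step 1: An observer.* We follow the run with an observer who knows which evaluations were hits and which hits have equal count vectors. The observer also knows all colors outside a set $Y$ of hidden players. Initially, $Y=N$.

Let $\mathcal V$ be the span of the hits so far, restricted to $Y$. Let $\mathcal R\subseteq\mathcal V$ be spanned by the restricted differences of hits with equal count vectors. The observer knows $\mathbf c$ on $\mathcal R$. We will keep $\mathcal V$ $2r$-spread.

A hit $S$ is *fresh* if its count vector has not occurred before. Otherwise, its *partner* $S'$ is the first hit with the same count vector, and we put $\mathbf y=(S-S')|_Y$. Such a hit is

- *predictable* if $\mathbf y\in\mathcal R$;
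- *short* if it is not predictable and $\mathbf y+\mathcal R$ contains a vector $\mathbf z$ with at most $r$ nonzero entries;
- *long* otherwise.

The observer recognizes predictable hits in advance, and they change neither $\mathcal V$ nor $\mathcal R$. For a short hit, $\mathbf z$ is the only vector in $S|_Y+\mathcal V$ with at most $r$ nonzero entries, because $\mathcal V$ is $2r$-spread. Thus $\mathbf z$ can be found without knowing the partner.

After each unpredictable hit, the observer adds it to $\mathcal V$ and removes a set $J$ from $Y$ as follows. For a short hit, first remove the support of $\mathbf z$. Then, while the restricted space $\mathcal V$ has a subspace of dimension $j\ge1$ supported on at most $2rj$ players, remove that support, making choices by a fixed rule. Only afterwards are the colors on $J$ exposed.

Let $Z$ be the number of unpredictable hits. Each raises $\dim\mathcal V$ by at most one, while removing the support of a $j$-dimensional subspace lowers it by at least $j$. At most $3rZ$ players are therefore exposed, and

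$$D\le|N\setminus Y|+\dim\mathcal V\le(3r+1)Z.\tag{11}$$

After the run, we perform one last exposure with $J=Y$.

*Step 2: The probability of a script.* A *script* lists the times of the fresh, short, and long hits, together with the partners of the long hits. Suppose it lists $z_1$ fresh, $z_2$ short, and $z_3$ long hits. We claim that

$$\mathbb P(\text{the run is sparse and has this script})\le K^{-z_1}(h/K)^{z_2}\,n^{-4z_3}.\tag{12}$$

Replay the run without looking at $\mathcal H$, declaring an evaluation a hit exactly when it is listed or predictable. Colors are read only at exposures, so the colors on each $J$ are independent and uniform given the replay so far. Reject if the script asks for something impossible or if one of the following checks fails. A sparse run with this script passes all of them. Here $\mathcal R$ refers to the state before the current hit.

1. Let $a$ be the dimension of the subspace of $\mathcal R$ supported in $J$. The exposed colors must reproduce the known values of $\mathbf c$ on it. By Lemma 8, this has probability at most $n^{-8a}$.
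2. For a short hit, consider the earlier hits $S'$ with $(S-S')|_Y-\mathbf z\in\mathcal R$. The vectors $\mathbf c(S')-\mathbf c(S)+\mathbf c(\mathbf z)$ are known before the exposure. They form a translate of a set of count vectors of hits, so this set must meet every star in at most $h$ points. It must also contain $\mathbf c(\mathbf z)$, which then identifies the partner. Given all but one of the colors on the support of $\mathbf z$, the vector $\mathbf c(\mathbf z)$ is uniform on a star. The check passes with probability at most $h/K$.
3. Call a long hit *absorbed* if $\mathbf y+\mathcal R$ contains a vector supported in $J$. Such a vector has more than $r$ nonzero entries, and its image under $\mathbf c$ is prescribed. By Lemma 8, the exposed colors agree with probability at most $n^{-8}$.

An exposure thus passes with conditional probability at most $n^{-4a}\lambda$, where $\lambda=h/K$ for a short hit, $\lambda=n^{-4}$ for an absorbed hit, and $\lambda=1$ otherwise. For $a\ge1$, this follows from the first check alone, since $\lambda\ge n^{-4}$. For $a=0$, it follows from the other two.

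At an exposure, $\dim\mathcal R$ changes by $1-a$ for a long hit that is not absorbed, and by $-a$ in all other cases. It starts and ends at zero. Hence the numbers $a$ sum to the number of long hits that are not absorbed. On every completed replay, the product of the bounds is therefore $(h/K)^{z_2}n^{-4z_3}$.

The indicator of not having rejected, divided by the running product of the bounds, is a supermartingale. So the replay is completed with probability at most $(h/K)^{z_2}n^{-4z_3}$. Given the colors, the true run can follow the script only if the $z_1$ fresh count vectors of the replay are distinct and lie in $\mathcal H$. This proves (12).

*Step 3: Summing over scripts.* A long hit has at most $T$ possible partners, and $Tn^{-4}\le1/K$. By (12),

$$\mathbb E\bigl[2^Z\mathbb 1_{\text{sparse}}\bigr]\le\Bigl(1+\frac{2(h+2)}K\Bigr)^T.$$

Jensen's inequality gives $\mathbb E[Z\mathbb 1_{\text{sparse}}]=O(1+hT/K)$. Use (11) on sparse runs, and use $D\le n$ with Lemma 9 on the others. □

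**Theorem 2.** *For sufficiently large $n$, all $2\le k\le n$, and all $0<\epsilon\le1/4$,*

$$Q(n,k,\epsilon)=\Omega\Bigl(n+\frac{n\min\{k,1/\epsilon\}}{\log^4n}\Bigr).$$

**Proof.** For $v=f_\xi$ and $\mu=1$, each answer takes one of three values. Lemma 7 gives $T\ln3\ge n/1800$. This proves the theorem when $\min\{k/2,1/(4\epsilon)\}<2h$.

Otherwise, let $K$ be the largest multiple of $2h$ not exceeding this minimum. Use the game (10) with $\mu=1/K$, so that $\epsilon\le\mu/4$. We may assume $T\le n^2$.

To verify (9), note that its left side is at most

$$\sum_{S,S'\text{ central}}\|\boldsymbol w(S)\|\,\|\boldsymbol w(S')\|\;\mathbb P\bigl(\mathbf c(S)=\mathbf c(S')\bigr).$$

By Lemma 8, pairs differing in more than $r$ players contribute at most $\Gamma^2n^{-8}$. The other pairs contribute at most $\Gamma(n+1)^r2^{-n/2}$. For large $n$, the total is below $n^{-2}\le\mu^2$.

Given the colors and $\mathcal H$, the run is determined by $\xi(N)$ and the successive values $\xi(S)$ of the hits that raise the rank. These $D+1$ integers lie in $[-n,n]$ and form a prefix-free description. Since $\boldsymbol\xi$ is independent of the colors and $\mathcal H$, Lemmas 7 and 10 give

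$$\frac n{1800}\le I(\boldsymbol\xi;\hat{\boldsymbol\phi})\le(\mathbb ED+1)\ln(2n+1)=O\Bigl(\log^3n+\frac{T\log^4n}K\Bigr).$$

Hence $T=\Omega(nK/\log^4n)$. □

### 5.4. Concluding Comparison of the Bounds

**Theorem 3.** *There are constants $c,C>0$ such that, for sufficiently large $n$, all $k\le n$, and $2^{-k/4}\le\epsilon\le1/4$,*

$$c\Bigl(\frac k{\epsilon^2}+\frac{n\min\{k,1/\epsilon\}}{\log^4n}\Bigr)\le Q(n,k,\epsilon)\le C\log^{10}\!\Bigl(\frac n\epsilon\Bigr)\Bigl(\frac k{\epsilon^2}+n\min\Bigl\{k,\frac1\epsilon\Bigr\}\Bigr).$$

*The upper bound is attained by an estimator that is unbiased and efficient for every game.*

**Proof.** The lower bound combines Proposition 4 and Theorem 2. For the upper bound, use Theorem 1(a) if $1/\epsilon\le k$, and Theorem 1(b) otherwise. □

## 6. Summary, Conclusions, and Outlook

The gain from the projection of Benati et al. [5] can be obtained for black-box games, at an additional cost of about $n\min\{k,1/\epsilon\}$ evaluations. Table 1 compares the three settings.

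**Table 1.** Optimal budgets in the stated parameter ranges. The last row holds up to logarithmic factors.

| Setting | Order of the budget | Results |
|---|---|---|
| Types known | $k/\epsilon^2$ | Propositions 1 and 4 |
| Types unknown, linear estimators, $k\ge4$ | $n/\epsilon^2$ | Proposition 1, Corollary 1 |
| Types unknown, all estimators | $k/\epsilon^2+n\min\{k,1/\epsilon\}$ | Theorem 3 |

Two consequences follow. First, up to logarithmic factors, knowing the types stops being an advantage exactly when $\epsilon$ falls below $\max\{n^{-1/2},k/n\}$. Second, for $4\le k\ll\sqrt n$, the optimal squared error drops abruptly. It exceeds $1/k^2$ for budgets below a constant multiple of $nk/\log^4n$, and it is $O(1/n)$ at budget $9nk$.

Our results are theoretical, and we report no experiments. Algorithm 1 is simple and has small constants, whereas the constants of Algorithm 3 are far too large for practical use. It remains open to close the logarithmic gaps and to determine $Q(n,k,\epsilon)$ for $\epsilon<2^{-k/4}$, where enumerating all count vectors eventually becomes cheaper than sampling.
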